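# Saturation of Linear Splines over Tetrahedralizations for Videos with Smooth Horizon Surfaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study videos that are affine on either side of a C² horizon surface and jump across it. They are approximated by linear splines over conformal tetrahedralizations with N vertices and any number of tetrahedra. If the Gaussian curvature of the surface is not identically zero, the best squared L² error lies between c/(N log N) and C/N. For Delaunay tetrahedralizations it is then of exact order 1/N. If the surface is developable but not planar, the best squared error over conformal tetrahedralizations is of exact order N⁻². These bounds hold for each single video. Hence, among C² horizons, the rate N^(−α), 1 < α ≤ 2, stated by Iske and Wagner for conformal tetrahedralizations holds precisely for the developable ones. The main case is that of saddle surfaces, for which we prove a coplanarity property of vertex-free regions.**

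## I. Introduction

A moving edge in a video sweeps out a surface, and a sparse representation has to resolve this surface with few parameters. A standard model is the *horizon function*

$$f(x,y,z)=\begin{cases}p(x,y,z)&\text{for } z\le g(x,y),\\ q(x,y,z)&\text{otherwise,}\end{cases}\tag{1}$$

on $[0,1]^3$, with affine functions $p\ne q$ and $0<g<1$. The linear splines over a tetrahedralization with $N$ vertices form a space of dimension $N$. Let $E_N(f)$ be the infimum of $\|f-f_N\|_{L^2}^2$ over all linear splines $f_N$ on conformal tetrahedralizations of the cube with at most $N$ vertices. Let $E_N^D(f)$ be the same infimum for Delaunay tetrahedralizations.

For images with α-Hölder smooth horizon curves, $1<\alpha\le2$, Demaret and Iske [4] obtained the rate $N^{-\alpha}$. Iske and Wagner [9, Proposition 1 and Theorem 1] state the same rate for videos, and its optimality is left open in [10]. However, [9] surrounds the surface by a corridor of half-width $N^{-\alpha}$, while Lemma 1 there bounds only the *square* of the interpolation error by $CN^{-\alpha}$. After this is corrected, the construction gives $N^{-\alpha/2}$. We ask for which videos any tetrahedralization can do better.

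For $g\in\mathscr C^2([0,1]^2)$ the Gaussian curvature decides the exponent. If $\det D^2g\not\equiv0$, we prove

$$\frac{c}{N\log N}\le E_N(f)\le\frac CN,\qquad \frac cN\le E^D_N(f)\le\frac CN,\tag{2}$$

with constants depending on $f$. If $\det D^2g\equiv0$ and $g$ is not affine, then $E_N(f)$ has exact order $N^{-2}$. So the two statements in [9] fail for every non-developable $\mathscr C^2$ horizon and every $\alpha\in(1,2]$, and further smoothness does not improve the exponent.

The earlier lower bounds known to us do not give (2). The benchmark $N^{-\alpha/2}$ of Kutyniok, Lemvig and Lim [12] concerns the worst function in a class, under polynomial depth search in a countable dictionary. Results on anisotropic elements [13] and on optimal triangulations of saddles [1], [2] count cells. In space, $N$ vertices can carry of order $N^2$ tetrahedra, so a bound of order one over the number of cells gives only $N^{-2}$. A convex patch forces nearby vertices, as in the classical approximation of convex bodies [7]. A saddle does not, since both of its sides contain long tangent segments. Chazelle [3] used the rulings of a saddle to force many convex pieces, but his bound concerns exact partitions of a prescribed polyhedron.

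Our main tool says that, far from all vertices, long segments which lie in tetrahedra and pass close to one point of a face are nearly parallel to a plane. Erickson [5, Section 3.1] proved such a statement for Delaunay edges, using the absence of cyclic overlaps. General tetrahedralizations can have such cycles, and our proof is different.

Section II proves this coplanarity property. Section III derives the lower bounds, first for conformal and then for Delaunay tetrahedralizations, and adds the upper bounds. Section IV gives two examples and states what remains open.

## II. Long Segments in Tetrahedralizations

A tetrahedralization $\mathcal T$ of a convex polytope is *conformal* if any two tetrahedra meet in a common face, possibly empty. We always assume this. It is *Delaunay* if no circumsphere encloses a vertex; uniqueness is not required. A *linear spline* is a continuous function that is affine on each tetrahedron. The spline $\lambda_v$ equals one at the vertex $v$ and zero at all others. We write $B_r$ for the closed ball of radius $r$ about the origin.

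For $X\in T\in\mathcal T$ put

$$K(X)=\{u: X+u\in T,\ X-u\in T\}.$$

This symmetric convex set depends only on the smallest face containing $X$, and hence not on $T$. The set $X+K(X)$ is a Macbeath region, and we use the following familiar property (cf. [6]):

$$\big(X+\tfrac12K(X)\big)\cap\big(X'+\tfrac12K(X')\big)\neq\emptyset\ \Longrightarrow\ K(X')\subset3K(X).\tag{3}$$

Indeed, at a common point $Y$ each barycentric coordinate is between $1/2$ and $3/2$ times its value at $X$, and likewise for $X'$. Thus $K(X')\subset2K(Y)\subset3K(X)$.

**Proposition 1:** For every $\eta\in(0,1)$ there is $r>0$ with the following property. Suppose that $\mathcal T$ covers $B_2$, has no vertex in $B_2$, and has a tetrahedron whose boundary meets $B_r$. Then there is a unit vector $n$ such that $|n\cdot e|\le\eta$ for all $X\in B_r$ and all unit vectors $e\in K(X)$.

*Proof:* Let $\rho$ be small in terms of $\eta$, and put $B=B_{\rho^2}$ and $r=\rho^3$. Terms $o(1)$ tend to zero with $\rho$, uniformly in $\mathcal T$.

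*Step 1: wide regions.* Suppose that for some $X\in B$ the set $K(X)$ contains a centered planar disc of radius $\rho/4$, with normal $n$. Let $X'\in B_r$, and let $e\in K(X')$ be a unit vector with $|n\cdot e|>\eta$. The line $X'+\mathbb Re$ meets the plane $X+n^\perp$ within $4\rho^2/\eta$ of both $X$ and $X'$. By (3), $e/3\in K(X)$. So $K(X)$ contains $B_{\eta\rho/11}$, and $B_r$ lies in the interior of one tetrahedron. This is excluded, so $n$ has the required property.

We may therefore assume that there is no such disc. Then, for each $X\in B$,

$$\text{vectors in } K(X) \text{ of length at least } 1/24 \text{ are parallel up to an angle } O(\rho).\tag{4}$$

*Step 2: a field of lines.* The vectors $u_v=\lambda_v(X)(v-X)$ belong to $K(X)$, as barycentric coordinates show. At most four are nonzero, and one has length at least $1/4$. The matrix $\sum_vu_vu_v^T$ is continuous in $X$. For a unit eigenvector $e$ with eigenvalue $\mu$ we have

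$$\mu e=\sum_v(u_v\cdot e)u_v,\qquad \sum_v|u_v\cdot e|\le2\sqrt\mu,$$

so that $\frac12\sqrt\mu\,e\in K(X)$. The largest eigenvalue is at least $1/16$. The second is less than $\rho^2$, since otherwise there would be a disc as in Step 1.

As $B$ is simply connected, there is a continuous field $\theta$ of leading unit eigenvectors on $B$, and $\theta(X)/8\in K(X)$. By (3) and (4),

$$X+t\theta(X)=X'+t'\theta(X'),\ \ |t|,|t'|\le\tfrac1{16}\ \Longrightarrow\ \theta(X')=\pm\theta(X)+O(\rho).\tag{5}$$

By (4), it suffices to find $n$ with $|n\cdot\theta|\le\eta/2$ on $B_r$. The next two steps are modeled on the classical fact that a surface whose spherical image has zero area is developable (cf. [8]).

*Step 3: the lines fill little volume.* We claim that

$$W=\{X+t\theta(X):X\in B,\ 0\le t\le1/16\}$$

has volume $O(\rho^2)$. Let $T$ meet $B$, and fix $X_0\in T\cap B$. For $X\in T\cap B$, applying (4) at the midpoint of $X$ and $X_0$ gives $\theta(X)=\pm\theta(X_0)+O(\rho)$. So the segments starting in $T\cap B$ lie in the intersection of $T$ with a cylinder of radius $C\rho$ about $X_0+t\theta(X_0)$, $|t|\le1/10$.

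The axis lies in $T$ for $|t|\le1/8$. Take any cross-section of this intersection, and shrink it about the axis by the factor $\rho/C$. By convexity, its translates along the axis to the levels $|t|\le\rho^2$ lie in $T\cap B_{3\rho^2}$. Hence the intersection has volume $O(\rho^{-4})\operatorname{vol}(T\cap B_{3\rho^2})$. Summing over $T$ proves the claim.

Choose a sphere about the origin, with radius in $[1/40,1/20]$, that meets $W$ in area $O(\rho^2)$. Let $\psi(X)$ be the unit vector pointing from the origin to the point where the ray $X+\mathbb R_+\theta(X)$ hits this sphere. Then $\psi$ is continuous on $B$, $\psi=\theta+O(\rho^2)$, and $\psi(B)$ has area $O(\rho^2)$.

*Step 4: a separating sheet.* If $|\psi-\psi(0)|<\eta/4$ on $B_r$, any $n\perp\psi(0)$ will do. Otherwise put $P_1=0$ and choose $P_2\in B_r$ with $|\psi(P_2)-\psi(P_1)|=\eta/4$. For some $c\in[\eta/12,\eta/6]$, the circle of unit vectors at distance $c$ from $\psi(P_1)$ meets $\psi(B)$ in a set of length $o(1)$.

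The preimage of this circle is closed and separates $P_1$ from $P_2$ in $B$. If a closed subset of a ball separates two points, so does one of its connected components [11, §57]. Let $\Sigma$ be such a component. Then $\psi(\Sigma)$ is an arc of length $o(1)$. So $\theta=\theta_*+o(1)$ on $\Sigma$ for a unit vector $\theta_*$, and $|\theta(P_i)\times\theta_*|\ge\eta/20$ for $i=1,2$.

For $X\in\Sigma$ the determinant $\det(\theta(P_i),\theta(X),X-P_i)$ is nonzero. Otherwise the two lines would meet within $O(\rho^2/\eta)$ of the origin, contrary to (5). So the determinant has constant sign on $\Sigma$. Hence there is a unit vector $n_i$, orthogonal to $\theta(P_i)$ and $\theta_*$, with

$$n_i\cdot(X-P_i)\ge-o(1)\,|X-P_i|\qquad\text{for }X\in\Sigma.$$

The convex set

$$C_i=\{X\in B:\ n_i\cdot(X-P_i)\le-\eta|X-P_i|/100\}$$

therefore misses $\Sigma$, and it contains $P_i$. It also contains $X+\rho^2e/2$ whenever $X\in B_r$, $|e|=1$ and $n_i\cdot e\le-\eta/50$.

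Since $\Sigma$ separates, $C_1$ and $C_2$ are disjoint. Testing the direction $-(n_1+n_2)$ gives $|n_1+n_2|<\eta/25$. Suppose now that $|n_1\cdot\theta(X)|>\eta/2$ for some $X\in B_r$. The segment with ends $X\pm\rho^2\theta(X)/2$ then joins $C_1$ to $C_2$, so it meets $\Sigma$. By (5), $\theta(X)=\pm\theta_*+o(1)$. This contradicts $n_1\perp\theta_*$. Thus $n=n_1$ will do. ■

**Corollary 1:** For every $M\ge1$ there is $R\ge1$ with the following property. Let $X_i,e_i\in B_M$ for $i=1,2,3$, with $|\det(e_1,e_2,e_3)|\ge1$. Suppose that $\mathcal T$ covers $B_R$, that $Re_i\in K(X_i)$ for each $i$, and that $X_1,X_2$ are interior to different tetrahedra. Then $B_R$ contains a vertex.

*Proof:* We have $|e_i|\ge M^{-2}$, and the normalized vectors have determinant at least $M^{-3}$ in modulus. Three unit vectors with $|n\cdot e|\le\eta$ have determinant at most $3\eta$ in modulus. Take $\eta=1/(4M^3)$ and $R=2M^3/r$, scale by $r/M$, and apply Proposition 1. ■

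## III. N-Term Approximation of Smooth Horizon Functions

From now on $f$ is given by (1), with $g\in\mathscr C^2([0,1]^2)$. We write points as $(\xi,z)$ with $\xi=(x,y)$, and call $\xi$ their *projection*.

In the lower bounds, $f_N$ may be any piecewise polynomial of a fixed degree, continuous or not. Constants $c_f,C_f>0$ depend only on $f$ and this degree. In Subsections A to C, the constants in $O(\cdot)$ are absolute.

For developable surfaces we use a classical result.

**Lemma 1** (Hartman and Nirenberg [8])**:** Let $\det D^2g\equiv0$. Every interior point with $D^2g\ne0$ lies on a unique chord of the square along which $\nabla g$ is constant. Moreover, $D^2g\neq0$ at all interior points of this chord. □

We call these chords *rulings*. Distinct rulings do not meet in the open square.

### A. From Small Errors to Needles

Suppose that $g$ is not affine. Choose an interior point with $D^2g\ne0$ such that $p\ne q$ at the corresponding point of the surface. Such points are dense in $\{D^2g\ne0\}$, because the surface has no planar piece there. According to the sign of $\det D^2g$ at this point, let $g_0$ be $xy$, $(x^2+y^2)/2$ or $x^2/2$.

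Move the point to the origin, subtract the tangent plane, change $\xi$ linearly, and reverse $z$ if necessary. Then apply $(\xi,z)\mapsto(\lambda\xi,\lambda^2z)$ with large $\lambda$. In the new coordinates,

$$g(0)=0,\quad\nabla g(0)=0,\quad|\partial^\beta(g-g_0)(\xi)|\le\kappa\ \text{ for }|\beta|=2,\ |\xi|\le100,\tag{6}$$

the ball $B_{100}$ lies in the video domain, and $|p-q|\ge c_f$ on it. Here $\kappa\le1/100$ is a small absolute constant, fixed in Subsection B. We work in these coordinates and put $Q=[-1,1]^2$.

**Definition 1:** For $X$ interior to a tetrahedron, let $v(X)$ be the vertex with the largest barycentric coordinate, with ties broken by a fixed order. The *needle* of $X$ is the segment

$$X+t\,(v(X)-X),\qquad|t|\le1/4,$$

which lies in that tetrahedron. Its *reach* is half the length of its projection, in the maximum norm. A point $\xi$ is *δ-good* if

(a) the points $X^\pm=(\xi,g(\xi)\pm\delta)$ are interior to different tetrahedra;

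(b) every subsegment of the needle of $X^\pm$ that is centered at $X^\pm$ and contained in $B_{100}$ has at most $1/100$ of its length strictly on the other side of the surface. □

**Lemma 2:** Let $\|f-f_N\|_{L^2}^2\le\varepsilon$, $A\ge1$ and $0<A\varepsilon\le1$. Then for some $\delta\in[A\varepsilon,2A\varepsilon]$, the points of $[-3,3]^2$ that are not δ-good have area at most $C_f/A$.

*Proof:* Call $T$ lower if at least half of its volume is below the surface, and upper otherwise. Let $Z$ consist of the parts of lower tetrahedra above the surface and the parts of upper tetrahedra below it.

For polynomials $\pi$ of fixed degree we have $\|\pi\|_{L^2(T)}\le C\|\pi\|_{L^2(T')}$ whenever $T'\subset T$ has at least half the volume. Indeed, by affine invariance $T$ may be fixed. By compactness there is then $t>0$ such that $\{|\pi|\le t\}$ fills at most a quarter of $T$ for all $\pi$ of norm one.

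Suppose that $f=p$ on at least half of $T$. Taking $\pi=f_N-p$ gives $\|f-p\|_{L^2(T)}\le(1+C)\|f-f_N\|_{L^2(T)}$. The same holds for $q$. Hence $\int_Z(p-q)^2\le C_f\varepsilon$, and $\operatorname{vol}(Z\cap B_{100})\le C_f\varepsilon$.

Let $Z^*$ be the set of $X$ whose needle has a centered subsegment in $B_{100}$ with more than $1/100$ of its length in $Z$. We bound its volume by the Hardy–Littlewood covering argument. Fix $T$, a vertex $v$ of $T$, and a ray from $v$, with the weight $|X-v|^2$. Any compact set of points of $Z^*\cap T$ on this ray with $v(X)=v$ is covered by such subsegments with overlap at most two. On each of them the weight varies by a factor less than three. Integrating over the rays and summing over $v$ and $T$ gives

$$\operatorname{vol}Z^*\le2400\operatorname{vol}(Z\cap B_{100}).$$

A point $\xi$ is δ-good if $X^\pm$ avoid $Z$, $Z^*$ and the boundaries of the tetrahedra. Averaging over $\delta$ completes the proof. ■

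In what follows $\delta$ is small, as we may assume when bounding $\varepsilon$ from below. If a needle at a good point $\xi\in Q$ has reach at least $\sqrt\delta$, then its direction $(u,u_3)$ satisfies

$$u_3=\nabla g(\xi)\cdot u+O(\sqrt\delta\,|u|).\tag{7}$$

To see this, take the direction of unit length. The height of the needle above the surface is $\pm\delta+t(u_3-\nabla g(\xi)\cdot u)+O(t^2)$. By (b), the needle is on its own side for some $t\in[\sqrt\delta/2,\sqrt\delta]$ and some $t\in[-\sqrt\delta,-\sqrt\delta/2]$, which gives (7). In particular, the part of the needle over $\xi+Q$ lies in $B_{100}$.

### B. Lower Bounds for Conformal Tetrahedralizations

We first treat the two convex normal forms.

**Proposition 2:** If $\det D^2g>0$ somewhere, then $E_N(f)\ge c_f/N$. If $\det D^2g\equiv0$ and $g$ is not affine, then $E_N(f)\ge c_f/N^2$.

*Proof:* Choose $A$ in Lemma 2 so that the good points of $Q$ have area at least 3. For such a point $\xi$, let $L$ be the reach of the upper needle, and let $\xi_v$ be the projection of $v(X^+)$. If $L\ge\sqrt\delta$, then (b) gives two points of the needle, symmetric about $X^+$, on or above the surface. So there is $u$ parallel to $\xi_v-\xi$ with

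$$\tfrac12\min(L,1)\le|u|_\infty\le1,\qquad g(\xi+u)+g(\xi-u)-2g(\xi)\le2\delta.\tag{8}$$

For $g_0=(x^2+y^2)/2$ this forces $L=O(\sqrt\delta)$. Every good point is then within $O(\sqrt\delta)$ of a projected vertex. Hence $N\delta\ge c$, which is the first claim.

In the developable case $g$ is convex for $|\xi|\le100$, with $D^2g\le2I$. Let $\varphi\ge0$ be $g$ minus its tangent plane at $\xi$. Evaluating $\varphi$ after a step $-\nabla\varphi/2$ shows that $|\nabla\varphi|^2\le4\varphi$ at $\xi+u$. By (8), $|\nabla g(\xi+u)-\nabla g(\xi)|^2\le8\delta$.

On the ruling through $\xi$ the function $g_x$ is constant. So by (6) this ruling is nearly parallel to the $y$-axis, and $\xi+u$ is within $O(\sqrt\delta)$ of it. Since $|\xi_v-\xi|\le C_f|u|$, the point $\xi_v$ is within $C_f\sqrt\delta$ of the line carrying the ruling. The domain of $g$ is convex and contains $\xi_v$ and a unit disc about $\xi$. So $\xi_v$ is also within $C_f\sqrt\delta$ of the ruling itself, and

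$$|g_x(\xi)-g_x(\xi_v)|\le C_f\sqrt\delta.$$

This also holds if $L<\sqrt\delta$. As $g_{xx}\ge1/2$ on $Q$, each vertex accounts for an area of at most $C_f\sqrt\delta$. Hence $N\sqrt\delta\ge c_f$. ■

Now let $g_0=xy$. We say that a line is of *x-type* if it is a graph over the $x$-axis with $|dy/dx|\le2$. Lines of *y-type* are defined symmetrically.

Consider two lines $\ell_1,\ell_2$ of x-type passing over $Q$, the first over the point $\xi$. Let $t$ be the $x$-coordinate measured from $\xi$, with $|t|\le1$. Let $y_i(t)$ and $z_i(t)$ be the other coordinates of $\ell_i$, and let $w_i(t)$ be its height above the surface. Put

$$s(t)=y_2(t)-y_1(t)=s_0+mt,$$

and let $\gamma(t)$ be the mean of $g_y$ between $y_1(t)$ and $y_2(t)$. By (6), $|\gamma'-1|\le3\kappa$ and $|\gamma(0)-g_y(\xi)|\le\kappa|s_0|$. With

$$k(t)=z_2(t)-z_1(t)-\gamma(0)s(t)=k_0+k_1t$$

we obtain

$$w_2(t)-w_1(t)=k(t)-t\,s(t)\,(1+O(\kappa)).\tag{9}$$

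A line of x-type over $\xi$ is *flat at scale $a$* if its height above the surface is $O(\delta)$ in modulus for $|t|\le a$, outside a set of measure $a/10$. The next lemma says that neighboring flat lines twist like the rulings of $z=xy$.

**Lemma 3:** Let $\ell_1,\ell_2$ be flat at scale $a\le1$, over points of $Q$ whose $x$-coordinates differ by at most $a/10$. If $\kappa$ is small, then

$$|k_0|+|k_1-s_0|\,a+|m|\,a^2=O(\delta+\kappa|s_0|a).\tag{10}$$

*Proof:* Each of the intervals $[-a,-2a/3]$, $[-a/6,a/6]$ and $[2a/3,a]$ contains a point where $w_1,w_2=O(\delta)$. By (9), the polynomial $k_0+(k_1-s_0)t-mt^2$ is $O(\delta+\kappa|s_0|a+\kappa|m|a^2)$ at these three points. Interpolation gives the same bound for the left side of (10). The term $\kappa|m|a^2$ can be absorbed. ■

We now combine the twist with Corollary 1.

**Lemma 4:** There are absolute constants $\kappa,\delta_0>0$ with the following property. Assume (6) with $g_0=xy$, let $\mathcal T$ cover $B_{100}$, and let $\delta\le\delta_0$. Suppose that the δ-good points of $Q$ have area at least 3, and that their needles have reach at most $L_0$. Then at least

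$$\frac{c}{\delta\log(1/\delta)}$$

vertices project into $[-C,C]^2$. If $B_{10}$ contains no vertex, there are at least $c/\delta$ such vertices. Here $c,C>0$ depend only on $L_0$.

*Proof:* An absolute constant $R\ge1$ is fixed in Step 2, and $\delta_0$ is chosen after it. The $O$-constants used to choose $R$ do not depend on $R$ or $\kappa$.

*Step 1: scales and frames.* Let $L(\xi)$ be the smaller reach of the two needles at a good point $\xi$. A point with $L(\xi)<2R\sqrt\delta$ is within $O(R\sqrt\delta)$ of a projected vertex. If these points have area at least 1, we are done. Otherwise we discard them.

Call a remaining point *parallel* if both needles are of x-type. Call it *crossed* if one needle has $|dy|<|dx|/2$ and the other has $|dx|<|dy|/2$. At every other point both needles are of y-type. After exchanging $x$ and $y$ if necessary, the set $G$ of parallel and crossed points has area at least 1.

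To each $\xi\in G$ we assign a needle $\ell(\xi)$ of x-type and a scale $a(\xi)$ of the form $2^{j-1}\sqrt\delta$, $j\ge0$.

- At a crossed point, $\ell(\xi)$ is the needle of x-type, and $a(\xi)=\sqrt\delta/2$.
- At a parallel point, $\ell(\xi)$ is the lower needle. With $m$ the difference of the two slopes $dy/dx$, we take the largest scale satisfying

$$|m|a^2\le\delta,\qquad 2Ra\le\min(L(\xi),1).\tag{11}$$

Such a scale exists, since $|m|\le4$. Put $b=\delta/a$, so that $b\le4a$. If $\ell(\xi)$ has direction $(1,y_1',z_1')$, the *frame* at $\xi$ has its origin at the center of $\ell(\xi)$ and the basis

$$a\,(1,y_1',z_1'),\qquad b\,(0,1,g_y(\xi)),\qquad\delta\,(0,0,1).$$

In this frame $\ell(\xi)$ has direction $e_1=(1,0,0)$.

At a crossed point, $\ell(\xi)$ is flat at scale $a(\xi)$ by (7). Let $m_2$ be the slope $dx/dy$ of the other needle. By (7) again, its direction in the frame is

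$$e_2=(4m_2,\ 1-y_1'm_2,\ O(1)).\tag{12}$$

At a parallel point, apply (9) to the lower and upper needles, so that $s_0=0$ and $k_0=2\delta$. Let $a\le a(\xi)$. By (b), $w_1\le0\le w_2$ on $[-a,a]$ outside a set of measure $a/25$. Thus $k(t)\ge-2\delta$ for some $t\in[a/2,a]$ and some $t\in[-a,-a/2]$, which gives $|k_1|a\le8\delta$. It follows that $w_2-w_1\le12\delta$ on $[-a,a]$. So $\ell(\xi)$ is flat at every scale $a\le a(\xi)$. With $a=a(\xi)$, the direction of the upper needle in the frame is

$$e_2=(1,\ ma^2/\delta,\ O(1)).\tag{13}$$

*Step 2: finding vertices.* Say that a vertex is *attached* to $\xi$ if its coordinates in the frame at $\xi$ are at most $D$ in modulus. Here $D$ is a large absolute multiple of $R(1+L_0)$. We show that the points with an attached vertex have area at least $1/2$.

Suppose first that $\xi$ is parallel and $4Ra>\min(L(\xi),1)$. Then the vertex defining the shorter needle is attached to $\xi$, by (13). At every other point of $G$, (12) or the maximality in (11) gives

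$$e_2=(O(1),\beta,O(1)),\qquad 1/4\le|\beta|\le5/4.$$

Call $\xi'\in G$ a *partner* of $\xi$ if

$$\xi'=\xi+(0,\Lambda b),\qquad\Lambda_0\le|\Lambda|\le32\Lambda_0,\qquad a(\xi')\ge a(\xi),$$

where $\Lambda_0$ is an absolute constant. Then $\ell(\xi)$ and $\ell(\xi')$ are both flat at scale $a=a(\xi)$, and $s_0a=\Lambda\delta$. By (10), the direction of $\ell(\xi')$ in the frame at $\xi$ is

$$e_3=\big(1,\ O(1+\kappa|\Lambda|),\ \Lambda+O(1+\kappa|\Lambda|)\big).$$

Therefore

$$\det(e_1,e_2,e_3)=\beta\Lambda+O(1+\kappa|\Lambda|).$$

This has modulus at least 1 once $\kappa$ is small and $\Lambda_0$ is large.

The three needles have centers $0$, $(0,0,\pm2)$ and $(0,\Lambda,O(1+\Lambda^2))$ in the frame. So all centers and directions are bounded by an absolute constant $M$. Let $R$ be given by Corollary 1 for this $M$. By (11) and $L\ge2R\sqrt\delta$, the needles extend by $\pm Re_i$ from their centers, and the ball of radius $R$ in the frame lies in $B_{100}$. Conformality is affine invariant. Hence Corollary 1 attaches a vertex to $\xi$.

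It remains to bound the set of points without a partner. On a line $x=\text{const}$, select such a point $y_1$ with the largest value $b_1$ of $b$. Delete all partnerless points within $32\Lambda_0b_1$ of it, and repeat.

The points deleted with $y_i$ have scale at least $a(y_i)$. Since none is a partner of $y_i$, they lie within $\Lambda_0b_i$ of it. The intervals of radius $16\Lambda_0b_i$ about the $y_i$ are disjoint and lie in $[-2,2]$. So the partnerless points on the line have measure at most $\sum2\Lambda_0b_i\le1/4$. Their total area is at most $1/2$, as required.

*Step 3: each vertex serves little area at each scale.* Let $v$ be attached to two points $\xi,\xi'$ of the same scale $a$, whose $x$-coordinates differ by at most $a/10$. Take $\ell_1=\ell(\xi)$ and $\ell_2=\ell(\xi')$. Let $(\sigma,\tau,\zeta)$ and $(\sigma',\tau',\zeta')$ be the coordinates of $v$ in the two frames. At $t_v=\sigma a$ we have

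$$s(t_v)=(\tau-\tau')b,$$

$$k(t_v)=\tau b\,(g_y(\xi)-\gamma(0))-\tau'b\,(g_y(\xi')-\gamma(0))+(\zeta-\zeta')\delta.$$

The first identity and $|m|\le4$ give $s_0=O(Da)$. So $g_y(\xi)-\gamma(0)$ and $g_y(\xi')-\gamma(0)$ are $O(Da)$, and $k(t_v)=O(D^2\delta)$. Moreover,

$$|s_0|a\le\begin{cases}|s(t_v)|\,a+|m|a^2&\text{if }|t_v|\le a,\\ |k_1-s_0|\,a+|k_0|+|k(t_v)|&\text{if }|t_v|>a.\end{cases}$$

In both cases (10) gives $|s_0|a=O(D^2\delta+\kappa|s_0|a)$. For small absolute $\kappa$, we conclude that $|s_0|+|m|a=O(D^2b)$.

Thus, once $\xi$ is fixed, $\xi'$ lies in a parallelogram of area $O(D^2\delta)$. All points of scale $a$ to which $v$ is attached lie in $O(D)$ strips of width $a/10$. Their area is therefore $O(D^3\delta)$.

Attached vertices project to within $O(D)$ of $Q$, and there are $O(\log(1/\delta))$ scales. With Step 2 this proves the first claim.

A vertex attached to $\xi$ is within $O(Da)$ of the center of $\ell(\xi)$, which lies in $B_2$. If $B_{10}$ contains no vertex, then $a\ge c/D$. The number of scales is then bounded in terms of $L_0$, which proves the second claim. ■

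**Proposition 3:** If $\det D^2g<0$ somewhere, then $E_N(f)\ge c_f/(N\log N)$.

*Proof:* Choose $A$ in Lemma 2 so that the exceptional area is at most 1. Apply Lemma 4 with $L_0$ equal to the diameter of the transformed cube. This gives $N\delta\log(1/\delta)\ge c_f$, where $\varepsilon\le\delta\le C_f\varepsilon$. ■

### C. Lower Bounds for Delaunay Tetrahedralizations

The logarithm comes from the number of scales. Empty circumspheres let us work in regions where this number is bounded. Call a pair $(\omega,r)$ a *hole* if no vertex $(\xi',z)$ satisfies both $|\xi'-\omega|<r$ and $|z-g(\xi')|<r^2$.

**Lemma 5:** Let $\mathcal T$ be Delaunay in the original coordinates, and assume (6) with $g_0=xy$. Let $\xi\in[-3,3]^2$ and $\sqrt\delta\le r\le1/50$. If a needle at $\xi$ has reach at least $C_fr$, then there is a hole $(\omega,2r)$ with $|\omega-\xi|\le45r$.

*Proof:* In the original coordinates, let the needle have ends $X\pm u$, and let its tetrahedron have circumcenter $P$ and circumradius $\varrho$. Both ends lie in the circumball, so $|X-P|^2\le\varrho^2-|u|^2$. Hence every $Y$ with $(X-P)\cdot(Y-X)\le0$ and $|Y-X|<|u|$ is strictly inside the circumsphere.

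In the new coordinates, this gives a closed half-space with $X=X^\pm$ on its boundary that has no vertex within $c_f$ times the reach of $X$. Write it as

$$n\cdot(\xi'-\xi)+n_3\big[z-g(\xi)\mp\delta-\nabla g(\xi)\cdot(\xi'-\xi)\big]\le0.$$

If $n_3\ge0$, choose $e$ among $\pm(1,-2)$ and $\pm(2,-1)$. Otherwise choose it among $\pm(1,2)$ and $\pm(2,1)$. In both cases we can achieve $n\cdot e\le-|n|/2$.

Put $t=20r$ and $\omega=\xi+te$. Suppose that $|\xi'-\omega|<t/10$ and $|z-g(\xi')|<t^2/100$. Then $n\cdot(\xi'-\xi)\le0$. By (6), the bracket differs by less than $t^2$ from the product of the two coordinates of $\xi'-\xi$. This product has modulus greater than $t^2$, and multiplying it by $n_3$ gives a nonpositive number. So $(\xi',z)$ lies in the half-space, within $O(r)$ of $X$. For large $C_f$ it cannot be a vertex. ■

**Proposition 4:** If $\det D^2g<0$ somewhere, then $E^D_N(f)\ge c_f/N$.

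*Proof:* Take $\delta$ from Lemma 2, with $A$ to be chosen last. Put $r_0=100\sqrt{\delta/\delta_0}$. We may assume $r_0\le1/50$.

For each $\xi_0\in Q$, start with the pair $(\omega,r)=(\xi_0,r_0)$. As long as $2r\le1/50$ and there is a hole $(\omega',2r)$ with $|\omega'-\omega|\le50r$, pass to that hole. The final pair satisfies $|\omega-\xi_0|\le50r\le1$.

Associate with it the square $S=\omega+\frac r{100}Q$. All needles at points of $S$ have reach at most $C_fr$. This follows from Lemma 5 if $2r\le1/50$, and from the boundedness of the domain otherwise.

We claim that if three quarters of $S$ are good, then at least $c_fr^2/\delta$ vertices project to within $C_fr$ of $\omega$. If the final pair is not a hole, then $r=r_0$ and one vertex projects to within $r$ of $\omega$, which suffices.

If it is a hole, move $\omega$ to the origin, subtract the tangent plane, and dilate with $\lambda=100/r$. This preserves (6), maps $S$ to $Q$, and replaces $\delta$ by $10^4\delta/r^2\le\delta_0$. The new ball $B_{100}$ lies in the old one, so good points remain good. The reaches are at most $C_f$, and the new ball $B_{10}$ contains no vertex. The claim now follows from the second part of Lemma 4.

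Enlarge $C_f$ so that the discs of radius $C_fr$ about the final points $\omega$ cover $Q$. Vitali's covering lemma gives a disjoint subfamily with $\sum r_i^2\ge c_f$. None of these constants depends on $A$.

The squares $S_i$ that are less than three quarters good have total area at most $C_f/A$. For large $A$ they account for at most half of $\sum r_i^2$. Summing the claim over the other squares gives $N\ge c_f/\delta$. ■

### D. Upper Bounds

Both constructions use the corridor of [9], with the width adjusted to the interpolation error. In this subsection all constants may depend on $f$.

**Proposition 5:** We have $E_N^D(f)\le C_f/N$. If $\det D^2g\equiv0$, then $E_N(f)\le C_f/N^2$. Both bounds are attained by interpolation.

*Proof:* Take a square grid of spacing $h=1/n$. Let $t=Ch^2$ bound the error of linear interpolation of $g$ on the grid triangles. Over each grid point place two *inner* points at heights $g\pm t$ and two *outer* points at heights $g\pm Hh$. Add the corners of the cube, and take any Delaunay tetrahedralization. Here $H$ is large, $h$ is small in terms of $H$, and constants $C_0$ do not depend on $H$.

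Let $[v,u]$ be an edge with $v$ inner, and let $v+c$ be the center of an empty sphere through both ends. Then $2c\cdot(Y-v)\le|Y-v|^2$ for all vertices $Y$, with equality at $u$. Write

$$u-v=\alpha_1(v_1-v)+\alpha_2(v_2-v)+\beta(0,0,1),\qquad\alpha_1,\alpha_2\ge0,$$

with grid neighbors $v_1,v_2$ in the layer of $v$. Then $\alpha_i\le|u-v|/h$ and $|\beta|\le C_0|u-v|$.

Let $d$ be the distance to the next vertex directly above $v$ if $\beta\ge0$, and directly below otherwise. Combining the inequalities for this vertex, $v_1$ and $v_2$ gives

$$|u-v|\le C_0(h+d).$$

So all edges at inner points have length $O(h)$. Suppose that $u$ is an outer point on the other side of the surface. Then $\beta=\pm Hh+O(h^2)$ points across the surface, and so $d=2t$. This gives $Hh\le C_0h$, which is false for large $H$.

Next let $X$ be a point of the surface in a tetrahedron $T$. It is a convex combination $\sum\mu_jY_j$ of inner points within $C_0h$. Averaging their powers with respect to the circumsphere of $T$ gives

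$$\sum_v\lambda_v(X)|v-X|^2\le\sum_j\mu_j|Y_j-X|^2\le C_0^2h^2.$$

So $T$ has a vertex within $C_0h$ of $X$, which is inner for large $H$.

Thus $T$ has diameter $O(h)$, and its vertices are either all inner or all on one side. In the first case $T$ lies within $O(h^2)$ of the surface. In the second case its part on the other side does. Hence the interpolant equals $f$ outside a layer of thickness $O(h^2)$. It is bounded, and there are $O(h^{-2})$ vertices. This proves the first claim.

Now let $\det D^2g\equiv0$. Divide the boundary of the square into $4n$ half-open segments of length $1/n$. Rulings do not cross, so the pairs of segments joined by a ruling form an outerplanar graph. There are therefore $O(n)$ such pairs.

The rulings of one pair are linearly ordered. Cut the square along their two extreme positions, taking limits if necessary. The cuts do not cross, and they produce convex polygons with $O(n)$ vertices in total.

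If a polygon has an interior point with $D^2g\ne0$, it lies between the two cuts belonging to the ruling of that point. It is then within $1/n$ of this ruling, so $g$ differs on it from an affine function by $O(n^{-2})$. On every other polygon $g$ is affine. Triangulating the polygons therefore gives an interpolant $g_n$ with $|g-g_n|<t=Cn^{-2}$.

Over each triangle take the three prisms bounded by the heights $0$, $g_n-t$, $g_n+t$ and $1$. Split them into tetrahedra using one common order of the planar vertices. The result is conformal and has $O(n)$ vertices. Its interpolant is bounded and equals $f$ outside a set of volume $2t$. ■

Propositions 2 to 5 give our main result.

**Theorem 1:** Let $f$ be given by (1), with affine $p\neq q$ and $g\in\mathscr C^2([0,1]^2)$, $0<g<1$. There are constants $c,C>0$, depending on $f$, such that the following hold for all $N\ge8$.

(a) If $\det D^2g\not\equiv0$, then
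$$\frac c{N\log N}\le E_N(f)\le\frac CN\qquad\text{and}\qquad\frac cN\le E_N^D(f)\le\frac CN.$$
If $\det D^2g>0$ somewhere, the logarithm can be omitted.

(b) If $\det D^2g\equiv0$ and $g$ is not affine, then $cN^{-2}\le E_N(f)\le CN^{-2}$.

The lower bounds remain valid for discontinuous piecewise polynomials of any fixed degree, with $c$ also depending on the degree. □

## IV. Two Moving Edges

Regard $y$ as time, and compare

$$g_1=\tfrac14+\tfrac12y^2,\qquad g_2=\tfrac12+(x-\tfrac12)(y-\tfrac12).$$

In both videos every frame shows one straight edge. In the first the edge accelerates without turning, and $E_N(f)$ has order $N^{-2}$. In the second it turns about the center of the frame. This surface is a quadric carrying two families of straight lines, yet the best Delaunay splines have squared error of order $1/N$. Arbitrary conformal tetrahedralizations and any fixed higher degree can gain at most a factor of order $\log N$.

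Two points are not settled here. We do not know whether the logarithm in Theorem 1(a) is needed for saddles. For non-planar developable horizons, our results place $E^D_N(f)$ only between $cN^{-2}$ and $CN^{-1}$.
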